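# On the Hardness of Computing the Size of Shortest Branch-and-Bound Proofs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gläser and Pfetsch proved that it is #P-hard to compute the exact size of a smallest branch-and-bound tree using variable disjunctions for an infeasible binary program. We give a short proof of this theorem. A CNF with $n$ variables and $s$ satisfying assignments is turned into a binary program whose smallest tree has exactly $2^{n+2}-1-2s$ nodes. The lower bound comes from counting the nodes at a single depth. The same construction shows that deciding whether there is a tree with at most $k$ nodes, for $k$ given in binary, is PSPACE-complete.

**Keywords:** binary program · branch-and-bound proof · counting problem · polynomial space.

## 1 Introduction

Branch-and-bound certifies that a binary program is infeasible by fixing variables until the linear programming (LP) relaxation of every remaining subproblem is empty. The smallest tree of this kind is the natural benchmark for a branching rule. We study the difficulty of computing its size $\mathcal T$ when only variable branching is allowed, without cutting planes or presolving.

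Gläser and Pfetsch [4, Theorem 6] showed that this problem is #P-hard. They place $\mathcal T$ in an interval that determines the number of satisfying assignments of a formula. Most of their work goes into the lower bound, which uses a set of points lying in distinct leaves, two transformations that bring a smallest tree into a normal form, and a fractional charging argument. The theorem also appears in the journal version [5]. Our comparisons refer to [4], since we have not consulted the full text of [5] or of the related thesis [3].

In Section 3, we prove the theorem without any of these three steps. In our program, a set of at most $n$ fixings makes the LP infeasible exactly if it is a satisfying assignment. Every tree is therefore complete down to depth $n$, and each satisfying assignment saves at most one branching at that depth. The obvious tree realizes all of these savings. As in [4], the constraint matrix has entries in $\{0,\pm1\}$, and the argument also covers branching on fractional variables and most-infeasible branching with a fixed tie-breaking order. The price is a larger instance: for $n$ variables and $m$ clauses, we use $O(n(n+m))$ variables instead of $9n$.

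In Section 4, which is not needed for the main theorem, we apply the same construction to quantified formulas. It shows that deciding $\mathcal T\le k$, for $k$ given in binary, is PSPACE-complete. This answers the question about the exact complexity of $\mathcal T$ raised in [4, Section 6].

The construction combines several known ideas. A sum that can reach its required value only while some variable is fractional also drives the reduction in [4]. Our version extends the usual lifted description of the polytope $\{x\in[0,1]^n:\sum_i\min(x_i,1-x_i)\ge\frac12\}$. This polytope forces a complete tree [4, Remark 4] and was used for lower bounds by Dadush and Tiwari [2]. To make branching on auxiliary variables useless, we rely on Jeroslow's observation [6] that a long sum of binary variables can still take fractional values after many fixings. Le Bodic and Nemhauser [7] read off a count from a last layer of branchings on a dummy variable, which gives weak #P-hardness in an abstract model of branching. Finally, Loff and Milovanov [8] reduced quantified formulas to the decision tree depth of a function given by a circuit. Section 4 shares their view of querying as a game.

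## 2 Preliminaries

### 2.1 Binary Programs and Branch-and-Bound Proofs

We use the model of [4] and write $[n]:=\{1,\dots,n\}$. A *binary program* is an explicitly given system of rational linear inequalities in $0/1$-variables. Its *LP-relaxation* allows all values in $[0,1]$. A *fixing* is an equation $v=0$ or $v=1$ for a variable $v$. In a set of fixings, each variable occurs at most once, and the variables that do not occur are *free*. The set is *infeasible* if no solution of the LP-relaxation satisfies it.

A *branch-and-bound proof* is a rooted tree in which each inner node branches on a free variable $v$ and has two children, which add the fixings $v=0$ and $v=1$, respectively. A node is a leaf if and only if the set of fixings on its path from the root is infeasible. Thus a node at depth $d$ carries $d$ fixings, and distinct nodes carry distinct sets of fixings. For an infeasible binary program $I$, let $\mathcal T(I)$ be the least number of nodes in a proof.

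### 2.2 Boolean Formulas and Counting

We view a formula in conjunctive normal form (CNF) as a set of clauses and a clause as a set of literals. The literal $\neg v$ is identified with $1-v$. A set of fixings *hits* a clause if it sets one of its literals to $1$. Clauses may contain a variable together with its negation. For example, $v\vee\neg v$ is hit if and only if $v$ is fixed.

A function is *#P-hard* if an oracle for it allows every function in #P to be computed in polynomial time. We use the standard fact that the number $\#\mathrm{SAT}(\varphi)$ of satisfying assignments of a CNF $\varphi$ is #P-hard [1, 11].

## 3 #P-Hardness of Exact Computation

The goal of this section is the following result.

**Theorem 1 (Gläser and Pfetsch [4]).** *The function $\mathcal T$ on infeasible binary programs is #P-hard.*

We first build a program whose LP-relaxation tests whether all clauses of a CNF $\psi$ have been hit. Let $n\ge1$. For each clause $C\in\psi$, take $2n+1$ new variables $y_{C,j}$ and abbreviate

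$$t_C:=\sum_{j=1}^{2n+1}y_{C,j}-n .$$

The binary program $R_{\psi,n}$ has the variables of $\psi$ and the $y_{C,j}$ as its variables. Its constraints are

$$t_C\le 1-\ell\qquad\forall\, C\in\psi,\ \ell\in C, \tag{Ra}$$

$$\sum_{C\in\psi}t_C\ge\tfrac12 . \tag{Rb}$$

Note that $t_C$ is not itself a variable, so one cannot branch on it.

**Lemma 2.** *A set of fixings that hits all clauses of $\psi$ is infeasible for $R_{\psi,n}$. For sets of at most $n$ fixings, the converse holds as well.*

*Proof.* If all clauses are hit, then (Ra) gives $t_C\le0$ for every $C$, contradicting (Rb).

Now consider at most $n$ fixings that miss a clause $D$. Set the free variables of $\psi$ to $\frac12$, so that each literal of $D$ has value $0$ or $\frac12$. For each $C$, at most $n$ of the $y_{C,j}$ are fixed and at least $n+1$ are free. Raising the free ones continuously from $0$ to $1$ therefore moves $t_C$ from at most $0$ to at least $1$. Hence we can choose them so that $t_D=\frac12$ and $t_C=0$ for all $C\ne D$. This satisfies (Ra) and (Rb). □

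*Proof (of Theorem 1).* Let $\varphi$ be a CNF in the variables $x_1,\dots,x_n$, and let $s:=\#\mathrm{SAT}(\varphi)$. With one new variable $w$, define

$$\psi:=\bigwedge_{i=1}^n(x_i\vee\neg x_i)\ \wedge\ \bigwedge_{C\in\varphi}(C\vee w\vee\neg w).$$

A set of at most $n$ fixings hits the first $n$ clauses exactly if it fixes $x_1,\dots,x_n$ and nothing else. It then hits the remaining clauses exactly if it satisfies $\varphi$. So Lemma 2 gives:

> $(*)$ A set of at most $n$ fixings is infeasible for $R_{\psi,n}$ if and only if it is an assignment to all of $x_1,\dots,x_n$ that satisfies $\varphi$.

By $(*)$, no proof has a leaf at depth less than $n$. Every proof thus has $2^{n+1}-1$ nodes at depth at most $n$, of which $2^n$ are at depth $n$. Again by $(*)$, at most $s$ of these $2^n$ nodes are leaves, and each of the others has two children. Hence every proof has at least $2^{n+1}-1+2(2^n-s)$ nodes.

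To attain this bound, branch on $x_1,\dots,x_n$ in turn, and then branch on $w$ at the $2^n-s$ nodes that are still feasible. Their children hit all clauses and are therefore infeasible. Thus $R_{\psi,n}$ is an infeasible binary program with

$$\mathcal T(R_{\psi,n})=2^{n+2}-1-2\cdot\#\mathrm{SAT}(\varphi).$$

The program can be written down in polynomial time, so a single evaluation of $\mathcal T$ yields $\#\mathrm{SAT}(\varphi)$. □

The two #P-hardness results that accompany the theorem in [4] follow from the same instance. Given a linear objective, call a proof *LP-based* if it always branches on a variable that is fractional in the current LP-optimum. *Most-infeasible branching* selects a variable whose value in this optimum is closest to $\frac12$.

**Corollary 3.** *For infeasible binary programs with a linear objective, it is #P-hard to compute the size of a smallest LP-based proof. The same holds for the size of the proof produced by most-infeasible branching with ties broken by smallest index. Both statements hold whichever LP-optimum is used at each node.*

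*Proof.* In the program above, maximize $\sum_C t_C$, and let $x_1,\dots,x_n,w$ be the first variables, in this order. Consider an inner node of the smallest proof just constructed. By (Ra), we have $t_C\le0$ for every clause that is hit. For every other clause we have $t_C\le\frac12$, since it contains a variable and its negation. All these bounds are attained at once by setting the free variables of $\psi$ to $\frac12$ and choosing the $y_{C,j}$ as in Lemma 2.

Every optimum therefore has $t_C=\frac12$ for all clauses not yet hit. By (Ra), this forces $x_i=\frac12$ at depth $i-1$ for $i\in[n]$, and $w=\frac12$ at depth $n$. So our smallest proof is LP-based, and it is the one that most-infeasible branching produces. □

## 4 PSPACE-Completeness of the Decision Problem

A different choice of $\psi$ in Lemma 2 determines the complexity of $\mathcal T$ exactly. We set $\mathcal T(I):=\infty$ for feasible programs $I$.

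**Theorem 4.** *Given a binary program $I$ and an integer $k$ in binary, it is PSPACE-complete to decide whether $\mathcal T(I)\le k$.*

We reduce from the problem of deciding the truth of

$$\Phi=\exists a_1\forall b_1\cdots\exists a_n\forall b_n\ \varphi ,$$

where $\varphi$ is a CNF and $n$ is part of the input. This problem is PSPACE-complete under polynomial-time many-one reductions [9, 10]. The formula $\Phi$ is true if and only if there is a *winning strategy*, that is, functions $f_1,\dots,f_n$ such that $a_i=f_i(b_1,\dots,b_{i-1})$ satisfies $\varphi$ for all $b\in\{0,1\}^n$. In the reduction, the choice of a branching variable sets $a_i$, and the choice of a child sets $b_i$.

*Proof.* Membership in PSPACE was noted in [4]. Indeed, a smallest subtree at a set of fixings $F$ has size $1$ if $F$ is infeasible. Otherwise, its size is one plus the minimum, over all free variables $v$, of the sum of the sizes at $F\cup\{v=0\}$ and $F\cup\{v=1\}$, where $\min\varnothing=\infty$. This recursion has linear depth, and each call needs polynomial space.

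For hardness, take a variable $w$ and, for each *round* $i\in[n]$, four variables $x_i^{\gamma,\alpha}$ with $\gamma,\alpha\in\{0,1\}$. We say that the fixing $x_i^{\gamma,\alpha}=\beta$ *asserts* the three values

$$b_{i-1}=\gamma,\qquad a_i=\alpha,\qquad b_i=\beta,$$

where $b_0$ is a dummy variable that does not occur in $\varphi$. We specify the clauses of $\psi$ by listing the fixings that hit them:

1. For each $i\in[n]$, one clause is hit by all fixings of round $i$.
2. For each $i\in[n-1]$ and $\beta\in\{0,1\}$, one clause is hit by the fixings of round $i$ that assert $b_i=\beta$, by those of round $i+1$ that assert $b_i=1-\beta$, and by both fixings of $w$.
3. For each $C\in\varphi$, one clause is hit by the fixings that assert a value satisfying $C$, and by both fixings of $w$.

A set of at most $n$ fixings hits all clauses of type 1 exactly if it consists of one fixing from each round. In that case, it hits both clauses of type 2 for an index $i$ exactly if rounds $i$ and $i+1$ assert the same value of $b_i$. Taking type 3 into account, Lemma 2 gives:

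> $(**)$ A set of at most $n$ fixings is infeasible for $R_{\psi,n}$ if and only if it consists of one fixing from each round, and the asserted values are consistent and satisfy $\varphi$.

In particular, no proof has a leaf at depth less than $n$. So $\mathcal T(R_{\psi,n})\le2^{n+1}-1$ holds if and only if some proof has all its leaves at depth $n$. As $R_{\psi,n}$ can be built in polynomial time, it remains to show that such a proof exists if and only if $\Phi$ is true.

Let $f_1,\dots,f_n$ be a winning strategy. For $i\in[n]$, at the node reached through the values $\beta_1,\dots,\beta_{i-1}$, branch on $x_i^{\gamma,\alpha}$ with $\gamma=\beta_{i-1}$ and $\alpha=f_i(\beta_1,\dots,\beta_{i-1})$, where $\beta_0:=0$. By $(**)$, all nodes at depth $n$ are infeasible.

Conversely, take a proof with all leaves at depth $n$. By $(**)$, every root-leaf path branches exactly once in each round. Suppose that a path branches on $x_{i+1}^{\gamma,\alpha}$ and only later, at a node $N$, on a variable $v$ of round $i$. Then every leaf in the branch $v=1-\gamma$ at $N$ asserts both $b_i=\gamma$ and $b_i=1-\gamma$, contradicting $(**)$. Hence the rounds occur in the order $1,\dots,n$ on every path.

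Define $f_i(\beta_1,\dots,\beta_{i-1})$ to be the index $\alpha$ of the branching variable at the node reached through $\beta_1,\dots,\beta_{i-1}$. The leaf reached through $\beta_1,\dots,\beta_n$ asserts $a_i=f_i(\beta_1,\dots,\beta_{i-1})$ and $b_i=\beta_i$ for all $i$. These values satisfy $\varphi$ by $(**)$, so $f_1,\dots,f_n$ is a winning strategy. □

## 5 Outlook

Theorem 4 gives $\mathrm P^{\mathcal T}=\mathrm{PSPACE}$. The other question in [4, Section 6], whether #P-hardness carries over to treelike resolution, is not settled by our argument. Writing (Ra) and (Rb) directly as clauses takes exponential space. It would also be interesting to know whether Theorem 4 remains true when each constraint contains only a bounded number of variables.
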